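\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}

\title{Divergence of fixed-stepsize ADAM on a sine wave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Toint proved that, whatever its parameters, noiseless ADAM with constant
stepsize $\alpha$ can diverge on a univariate function which is bounded
below and whose gradient has Lipschitz constant $6/\alpha$. We derive this
result in a few lines from the fact that a sine wave of period $\alpha$ is
such a function. Neither interpolation nor any external result is needed.
If the gradients at the iterates must have unit size, the same argument
applied to a wave of parabolic arcs gives the constant $4/\alpha$, which is
optimal.
\end{abstract}

{\small
\textbf{Keywords:} ADAM, constant stepsize, periodic functions, nonconvex
optimization.
}

\section{Introduction}

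The purpose of this note is to simplify the proof of a divergence result
of Toint \cite{Toint} for the ADAM method \cite{KingmaBa}. We consider the
problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ has a Lipschitz continuous gradient. Given $x_0$, a stepsize
$\alpha>0$ and parameters $\beta_1,\beta_2\in[0,1)$, the version of ADAM
studied in \cite{Toint} computes, for $k\geq0$, the gradient
$g_k=\nabla f(x_k)$ and then
\begin{align}
m_k     &= \beta_1 m_{k-1}+(1-\beta_1)g_k, \label{m}\\
v_k     &= \beta_2 v_{k-1}+(1-\beta_2)g_k^2, \label{v}\\
x_{k+1} &= x_k-\alpha\,\frac{m_k}{\sqrt{v_k}}, \label{x}
\end{align}
with $m_{-1}=g_0$ and $v_{-1}=g_0^2$, all operations being componentwise.
The method fails if $g_k$ does not tend to zero.

Several kinds of failure are known. Reddi, Kale and Kumar \cite{Reddi} gave
examples in online and stochastic convex optimization, which Heilman and
Mohanty \cite{Heilman} recently extended to all
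$(\beta_1,\beta_2)\in[0,1)^2$. Zhang et al.\ \cite{Zhang} proved divergence
on a convex finite sum for a region of parameters. These examples allow
decreasing stepsizes, but the function being differentiated changes from
step to step. For a single function and a constant stepsize, cycles of
period two were found by da Silva and Gazeau \cite{daSilva} and by Bock and
Wei{\ss} \cite{Bock}. Toint \cite{Toint} showed that the iterates can even
escape to infinity with a constant nonzero gradient, for arbitrary
parameters, on a function which is bounded below and whose gradient has
Lipschitz constant $6/\alpha$. His proof, the only one we know of,
prescribes values and slopes at the points $k\alpha$, joins them by cubic
Hermite interpolation and attaches a linear piece on the negative axis. It
then bounds the curvature of the cubics and obtains the lower bound on the
function from a general interpolation theorem \cite[Theorem~A.9.2]{CGT}.

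We keep Toint's key idea, that constant gradients produce the iterates
$x_k=k\alpha$. His interpolant happens to be periodic on the positive axis,
although his proof makes no use of this. Our observation is that
periodicity can replace the whole construction: it makes the gradients
constant and the function bounded, so that one may simply take a sine. We
also give a second periodic function, which has the unit gradients of
Toint's example and a smaller Lipschitz constant. Its shape is not new, as
alternating parabolic arcs are the worst case for the gradient method found
by Abbaszadehpeivasti, de Klerk and Zamani \cite[Proposition~4]{AKZ}. None
of the results just cited is used in our proofs.

\section{The example}

Let $n=1$ and $x_0=0$, and let $f$ be any differentiable function of period
$\alpha$ with $f'(0)=-c<0$. We claim that, for all $k\geq0$,
\begin{equation}\label{orbit}
x_k=k\alpha,\qquad g_k=m_{k-1}=-c,\qquad v_{k-1}=c^2.
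\end{equation}
For $k=0$ this is the initialization. If it holds for $k$, then \eqref{m}
and \eqref{v} average equal numbers, so $m_k=-c$ and $v_k=c^2$. Hence
$x_{k+1}=x_k+\alpha$ by \eqref{x}, and $g_{k+1}=g_k$ by periodicity, which
proves the claim. Now take
\begin{equation}\label{sine}
f(t)=-\frac{c\alpha}{2\pi}\,\sin\frac{2\pi t}{\alpha}
\qquad\text{with}\qquad c=\frac3\pi .
\end{equation}
This function has period $\alpha$, and
\[
f'(0)=-c,\qquad
\max|f''|=\frac{2\pi c}{\alpha}=\frac6\alpha,\qquad
\min f=-\frac{3\alpha}{2\pi^2}.
\]
This completes the proof of the theorem of \cite{Toint}: \textit{for every
$\alpha>0$ and every $(\beta_1,\beta_2)\in[0,1)^2$, there is a function on
$\R$, bounded below by a constant depending on $\alpha$ alone and whose
gradient has Lipschitz constant $6/\alpha$, on which ADAM
\eqref{m}--\eqref{x} started at $x_0=0$ has constant nonzero gradients and
iterates tending to infinity.}

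\medskip

Any $c>0$ may be used in \eqref{sine}, so the Lipschitz constant can be made
as small as one wishes by shrinking the gradients. The example of
\cite{Toint} has $c=1$, for which the sine gives the slightly larger
constant $2\pi/\alpha$. To cover this normalization too, we only change the
wave. The function
\begin{equation}\label{arcs}
h(t)=t\left(\frac{2|t|}{\alpha}-1\right),\qquad |t|\leq\frac\alpha2,
\end{equation}
satisfies $|h|\leq\alpha/8$ and has value $0$ and slope $1$ at both
endpoints. Its extension of period $\alpha$ is therefore differentiable, with
\[
h'(t)=\frac4\alpha\,d(t)-1,
\]
where $d(t)$ is the distance from $t$ to the nearest integer multiple of
$\alpha$. Since $d$ is $1$-Lipschitz and $h'(0)=-1$, we conclude from
\eqref{orbit} that \textit{the theorem also holds with $g_k=-1$ for all $k$,
the lower bound $-\alpha/8$ and the Lipschitz constant $4/\alpha$.} As in
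\cite{Toint}, both \eqref{sine} and \eqref{arcs} are independent of
$(\beta_1,\beta_2)$, vanish at all iterates and have gradients bounded by
one in absolute value. The rest of this note consists of complements.

\medskip

First, \textit{the constant $4/\alpha$ is the smallest possible when $g_k=-1$
for all $k$.} Indeed, these gradients force $x_k=k\alpha$. If $f'$ is
$L$-Lipschitz, then $f'(t)\leq-1+L\,d(t)$ for $t\geq0$. As $d$ has mean
$\alpha/4$ over a period, integration gives
\[
f(k\alpha)\leq f(0)+k\alpha\left(\frac{L\alpha}{4}-1\right),
\]
and $f$ is unbounded below if $L<4/\alpha$.

Next, the origin plays no special role. From any $x_0$ with $f'(x_0)\neq0$,
the induction for \eqref{orbit} gives $g_k=g_0$ and
$x_k=x_0-k\alpha\operatorname{sign}(g_0)$. Thus \textit{on every
differentiable function of period $\alpha$, ADAM diverges from every
noncritical starting point.} For \eqref{sine} and \eqref{arcs}, this
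excludes only the odd multiples of $\alpha/4$.

Finally, the variants mentioned in \cite{Toint} follow in the same way. In
dimension $n$, take $\sum_{i=1}^n h([x]_i)$, where $[x]_i$ is the $i$-th
component of $x$; each component then obeys \eqref{orbit} with $c=1$. If the
denominator in \eqref{x} is replaced by $\sqrt{\epsilon+v_k}$ or by
$\epsilon+\sqrt{v_k}$, gradients equal to $-1$ produce steps of length
$p=\alpha/\sqrt{1+\epsilon}$ or $p=\alpha/(1+\epsilon)$, respectively. It
then suffices to write $p$ for $\alpha$ in \eqref{arcs}, and the Lipschitz
constant $4/p$ is still at most $6/\alpha$ for $0\leq\epsilon\leq1/2$. To
make the function values increase along the iterations, set
$f(t)=\frac32h(t)+\frac12t$ for $t\geq0$ and $f(t)=-t$ for $t<0$. Then
$f\geq-3\alpha/16$, the gradient is $(6/\alpha)$-Lipschitz, and
$f'(k\alpha)=-1$ for all $k\geq0$. The last property is all that the
induction for \eqref{orbit} requires, so $x_k=k\alpha$ and
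$f(x_k)=k\alpha/2$. Like that of \cite{Toint}, our argument depends on the
stepsize being constant and says nothing about stepsizes tending to zero.

\end{document}
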